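\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref,enumitem,bm}
\usepackage[margin=28mm]{geometry}

\newcommand{\vp}{\varphi}
\newcommand{\si}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bn}{\bm{n}}
\newcommand{\pdnu}{\partial_{\bm{n}}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ow}{\overline{w}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{The sharp sparsity threshold for a mechanical phase field tumour model with fast nutrient diffusion}
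\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large an $L^1$ penalty must be to switch off the antiangiogenic drug in the optimal control problem of Garcke, Lam and Signori for a Cahn--Hilliard tumour model with elasticity, posed on a $C^{1,1}$ domain. These authors showed that a finite weight suffices when the nutrient time scale $\beta$ is positive. For all $\beta\in[0,1]$ we bound the threshold weight in terms of the largest average of the modulus of the terminal target over sets of measure $\beta^{1/4}$. In particular, bounded targets have a finite threshold, uniformly down to $\beta=0$.
Suppose that chemotaxis, boundary nutrient exchange and terminal tracking are all present, and that the drug remains effective at the final time. Then the bound is attained, up to constants, for every distribution of the modulus of the target. The worst threshold on the unit ball of $L^q$, $2\le q<\infty$, is of order $\beta^{-1/(4q)}$ as $\beta\to0$, and for $\beta=0$ and a generic $L^2$ target no weight switches the drug off. The cause is a boundary layer. Under the same conditions it also makes $8/7$ the least exponent $p$ for which the final state in $L^2$ depends on the drug in $L^p(0,T)$ with a Lipschitz constant independent of $\beta$.
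\end{abstract}

\section{Introduction}
Treatment schedules for cancer should contain periods without medication. In optimal control such periods are produced by penalising the total dose, that is, the $L^1$-norm of the control. A basic quantity attached to this penalty is the threshold weight above which the drug is not used at all. It is the largest reduction in cost that can be bought per unit dose, and it fixes the range in which the weight can usefully be chosen. Since nutrients diffuse much faster than cells divide, tumour models often treat the nutrient as quasistatic. We ask whether the threshold survives this approximation.

We work with the model of Garcke, Lam and Signori \cite{GLS1,GLS2}. Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded domain with $C^{1,1}$ boundary $\Gamma$, divided into parts $\Gamma_D$ and $\Gamma_N$, and put $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$. The phase field $\vp$, chemical potential $\mu$, nutrient $\si$ and displacement $\bu$ solve
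\begin{subequations}\label{state}
\begin{alignat}{2}
\vp_t&=\Delta\mu+U&&\quad\text{in }Q,\\
\mu&=-\Delta\vp+\Psi'(\vp)-\chi\si+\W_{,\vp}&&\quad\text{in }Q,\\
\beta\si_t&=\Delta\si-h(\vp)(\lambda_c\si-w_3)+B(\si_c-\si)&&\quad\text{in }Q,\label{s:si}\\
\bm0&=\dv\W_{,\E}&&\quad\text{in }Q,\\
0&=\pdnu\vp=\pdnu\mu=\pdnu\si+\kappa(\si-w_1)&&\quad\text{on }\Sigma,\\
\bu&=\bm0\ \text{ on }\Gamma_D,\qquad \W_{,\E}\bn=\bm g\ \text{ on }\Gamma_N,&&\\
\vp(0)&=\vp_0,\qquad\beta\si(0)=\beta\si_0&&\quad\text{in }\Omega.
\end{alignat}
\end{subequations}
Here $\bn$ is the outer normal, $\E(\bu)$ is the symmetric gradient, and
\begin{align*}
\W_{,\E}&=\C(\E(\bu)-\bar\E-\vp\E^*),\qquad \W_{,\vp}=-\W_{,\E}:\E^*,\\
U&=\lambda_p\si f(\vp)g(\W_{,\E})-(\lambda_a+w_2)k(\vp).
\end{align*}
The constant $\chi$ is the chemotactic sensitivity, $\kappa$ is the rate of nutrient exchange across $\Gamma$, and $\beta$ is the ratio of the nutrient time scale to that of the tumour. The quasistatic model is the case $\beta=0$. The controls $\bw=(w_1,w_2,w_3)$ are a boundary nutrient supply $w_1(x,t)$, a cytotoxic drug $w_2(t)$ and an antiangiogenic drug $w_3(t)\in[0,\ow]$. We keep the terminology and sign conventions of \cite{GLS2}, as well as its cost functional
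\begin{equation}\label{cost}
\begin{aligned}
\J(\bw)&=\frac{\alpha_\Omega}2\|\vp(T)-\vp_\Omega\|_{L^2(\Omega)}^2+\frac{\alpha_Q}2\|\vp-\vp_Q\|_{L^2(Q)}^2+\frac{\alpha_\E}2\int_Qn(x,\vp)|\W_{,\E}|^2\\
&\quad+\sum_{i=1}^3\frac{\gamma_i}2\|w_i\|_{L^2}^2+\gamma_4\|w_2\|_{L^1(0,T)}+\gamma_5\|w_3\|_{L^1(0,T)}.
\end{aligned}
\end{equation}

The final result of \cite{GLS2}, Corollary 5.1, states that a large enough $\gamma_4$ switches off $w_2$, and that a large enough $\gamma_5$ switches off $w_3$ \emph{provided $\beta>0$}. The target is any $\vp_\Omega\in L^2(\Omega)$. The optimality conditions of that paper treat $\beta>0$ and $\beta=0$ together, so the proviso may look like a by-product of the adjoint estimates. We show that it is not, and we determine how far it can be relaxed.

Let $\gamma^*(\beta,\vp_\Omega)\in[0,\infty]$ be the threshold for $\gamma_5$, and let $\vp_\Omega^{**}(r)$ be the largest average of $|\vp_\Omega|$ over sets of measure $r$, with $\vp_\Omega^{**}(0)=\|\vp_\Omega\|_{L^\infty}$. Under the standing assumptions \eqref{A1}--\eqref{A5} below, Theorem \ref{thm:main} gives
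\begin{equation}\label{intro}
\gamma^*(\beta,\vp_\Omega)\le C(1+\|\vp_\Omega\|_{L^2})+C\alpha_\Omega\chi\kappa\,\vp_\Omega^{**}(\beta^{1/4}),\qquad0\le\beta\le1.
\end{equation}
The proviso can therefore be dropped if $\alpha_\Omega\chi\kappa=0$ or if the target is bounded, which includes sharp interface targets with values $\pm1$. Now let $\alpha_\Omega\chi\kappa>0$, and suppose that $\int_\Omega h(\vp(T))$ stays away from zero, see \eqref{A6}. Then we prove the following.
\begin{itemize}
\item The bound \eqref{intro} is attained, up to constants and for all $\beta$ at once, by a rearrangement of $-|\vp_\Omega|$. The worst threshold on the unit ball of $L^q$, $2\le q<\infty$, grows like $\beta^{-1/(4q)}$ as $\beta\to0$ (Theorem \ref{thm:main}, Corollary \ref{cor:Lq}).
\item For $\beta=0$ and a generic target in $L^q$, $2\le q<\infty$, every local minimiser uses the maximal dose, however large $\gamma_5$ is. For large $\gamma_5$ the treatment is confined to a final window of length $O(\gamma_5^{-4q})$, and this exponent is optimal (Theorem \ref{thm:qs}).
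\item If $w_1$ and $w_2$ are prescribed, an explicit formula gives the threshold of every target up to an error $C(1+\|\vp_\Omega\|_{L^2})$. In this case we also find the constant in the $\beta^{-1/8}$ law for $L^2$ targets (Theorem \ref{thm:const}).
\item The map $w_3\mapsto\vp(T)$ is Lipschitz from $L^p(0,T)$ to $L^2(\Omega)$, uniformly in $\beta$, if and only if $p\ge8/7$ (Corollary \ref{cor:87}). This statement involves no target and holds however smooth the data are.
\end{itemize}

The mechanism is a mismatch of boundary conditions. A dose changes the nutrient by a function $\psi$ that satisfies a Robin condition, whereas the total cell flux vanishes on $\Gamma$. The chemotactic term therefore contains a surface source of strength $-\chi\kappa\psi$. Formally, the fourth order dynamics spreads it over a layer of width $t^{1/4}$, and the nutrient needs a time of order $\beta$ to respond, so the thinnest layer that the drug can produce has width $\beta^{1/4}$. Theorem \ref{thm:exp} makes this precise for the full nonlinear system, with an error that is linear in the dose and uniform in $\beta$. Its proof compares two states directly and needs no adjoint system.

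The vanishing of optimal controls for large $L^1$ weights goes back to Stadler \cite{Sta}; see \cite{CRT} for reaction-diffusion systems and \cite{ST} for the first work on sparsity in phase field tumour models. Finite thresholds for viscous Cahn--Hilliard systems are obtained from adjoint bounds in \cite{CST,CS}, in the latter case with a bound depending on a relaxation parameter. The existence of such a threshold is also discussed in \cite{CGSS}, and sparse control of tumour models with hyperbolic relaxation is treated in \cite{CRS1,CRS2}. Closest to our mechanism is the sparse boundary control of the one-dimensional heat equation by Tr\"oltzsch and Wachsmuth \cite{TW}, who assume a continuous target to make the adjoint continuous up to the boundary. In \eqref{state} the drug is distributed, and it acts as a boundary control only through chemotaxis. We are not aware of an earlier lower bound or sharp singular rate for the threshold in these phase field models. Convex domains with non-smooth boundary, which \cite{GLS2} also allows, are not covered here.

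Section \ref{sec:pre} collects the assumptions and known results. The boundary layer is analysed in Section \ref{sec:layer} and used in Section \ref{sec:exp} to expand the state and the cost. Section \ref{sec:spar} contains the results on sparsity.

\section{Mathematical setting and previous results}\label{sec:pre}
\subsection{Notation and preliminaries}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, $(\cdot,\cdot)_\Gamma$ for the inner product of $L^2(\Gamma)$, and $\|v\|_1=\|v\|_{L^1(0,T)}$. Unless stated otherwise, positive constants $c,C$ depend only on the fixed data, and \emph{not on $\beta$, $\gamma_5$, $\vp_\Omega$ or the controls}. The same applies to the constants in the symbols $O(\cdot)$ and $\asymp$. We set $t/0=\infty$ for $t>0$.

Let $\varrho=\operatorname{dist}(\cdot,\Gamma)$ and $\Omega_y=\{x\in\Omega:\varrho(x)<y\}$. As $\Gamma$ is $C^{1,1}$, there is $d_0>0$ such that $\varrho\in W^{2,\infty}(\Omega_{2d_0})$ and $(x',y)\mapsto x'-y\bn(x')$ is bi-Lipschitz from $\Gamma\times(0,2d_0)$ onto $\Omega_{2d_0}$. In these coordinates $\varrho=y$, and the Jacobian $j$ satisfies $\frac12\le j\le2$ and $|j-1|\le Cy$. We put $\hat\eta(x',y)=\eta(x'-y\bn(x'))$.

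For $\eta\in L^2(\Omega)$ the maximal rearrangement \cite[Ch.~2]{BS} is
\[
\eta^{**}(r)=\frac1r\sup_{D\subset\Omega,\ |D|\le r}\int_D|\eta|\quad(r>0),\qquad\eta^{**}(0)=\lim_{r\to0}\eta^{**}(r)=\|\eta\|_{L^\infty}.
\]
It is non-increasing, $r\eta^{**}(r)$ is non-decreasing, and $\eta^{**}(r)\le r^{-1/q}\|\eta\|_{L^q}$. In particular $\eta^{**}(r)\asymp\eta^{**}(r')$ if $r\asymp r'$. We call $\eta\in L^2(\Omega)$ a \emph{boundary profile} if $\eta=-\omega(\varrho)$ with $\omega\ge0$ non-increasing. If $\eta^*$ denotes the decreasing rearrangement of $|\eta|$, then
\begin{equation}\label{sharp}
\eta^\sharp(x)=-\eta^*(|\Omega_{\varrho(x)}|)
\end{equation}
is a boundary profile. It has the same distribution as $-|\eta|$, because the level sets of $\varrho$ are null.

Let $A$ be the Neumann Laplacian $-\Delta$, with domain $H^2_{\bn}=\{\zeta\in H^2:\pdnu\zeta=0\}$. The spectral theorem and Agmon's inequality $\|\zeta\|_{L^\infty}^2\le C\|\zeta\|_{H^1}\|\zeta\|_{H^2}$ give, for $0<t\le T$,
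\begin{equation}\label{semi}
\begin{gathered}
\|Ae^{-tA^2}\zeta\|\le Ct^{-1/4}\|\zeta\|_{H^1},\qquad\|Ae^{-tA^2}\zeta\|\le Ct^{-3/4}\|\zeta\|_{(H^1)'},\\
\|e^{-tA^2}\zeta\|_{L^\infty}+\|Ae^{-tA^2}\zeta\|_{L^\infty}\le Ct^{-7/8}\|\zeta\|.
\end{gathered}
\end{equation}
For $0<a\le1$ let $I_av(t)=\int_0^t(t-s)^{a-1}v(s)\,ds$. On $[0,T]$ and for $v\ge0$ we have $I_bv\le CI_av$ if $b\ge a$, and $I_{1/4}I_{3/4}v$ is a constant multiple of $I_1v$. If $p\ge0$ is integrable on $(0,\infty)$ and $sp(s)$ is bounded, then splitting the integral at $s=t/(2\beta)$ shows that
\begin{equation}\label{conv}
\int_0^{t/\beta}(t-\beta s)^{a-1}p(s)\,ds\le C_{a,p}\,t^{a-1}\qquad(t>0,\ \beta\ge0).
\end{equation}

\subsection{Assumptions and previous results}
Throughout the paper we assume the following.
\begin{enumerate}[label=$(\mathrm{A\arabic*})$,ref=$\mathrm{A\arabic*}$]
\item\label{A1} $\Omega$ is connected with $C^{1,1}$ boundary. The sets $\Gamma_D,\Gamma_N$ are disjoint, relatively open and of positive measure, and their closures cover $\Gamma$. We have $\beta\in[0,1]$, the constants $B,\kappa,\chi,\lambda_a,\lambda_p,\lambda_c,\si_c$ are non-negative, $B+\kappa>0$, and $\bm g\in L^2(\Gamma_N)^d$. The tensors $\bar\E,\E^*,\C$ are constant with the usual symmetries, and $\C$ is positive definite on symmetric matrices.
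\item\label{A2} $\Psi=\Psi_1+\Psi_2\ge0$, where $\Psi_i\in C^3(\R)$, $|\Psi_i'''(r)|\le C(1+|r|)$, $\Psi_1\ge0$ is convex and $\Psi_2''$ is bounded.
\item\label{A3} $f,g,h,k$ belong to $C^2\cap W^{2,\infty}$ and $h\ge0$. The weight $n\ge0$ is measurable in $x$ and $C^1$ in $\vp$, and $n$, $\partial_\vp n$ are bounded on $\Omega\times\R$.
\item\label{A4} The admissible set $\Uad$ is given by $\underline w_i\le w_i\le\ow_i$ for $i=1,2$ and $0\le w_3\le\ow$. Here $0\le\underline w_i\le\ow_i$ are bounded measurable functions and $\ow>0$ is a constant. Moreover $\vp_0\in H^1(\Omega)$ and $0\le\si_0\le M:=\max(\si_c,\|\ow_1\|_{L^\infty})$.
\item\label{A5} All weights in \eqref{cost} are non-negative, $\gamma_2,\gamma_3>0$, $\vp_Q\in L^2(Q)$ and $\vp_\Omega\in L^2(\Omega)$.
\end{enumerate}
We use the following result from \cite[Thms.~1, 2 and Rem.~2.1]{GLS2}, which builds on \cite{GLS1}.

\begin{thm}\label{thm:state}
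For every $\beta\in[0,1]$ and $\bw\in\Uad$ the system \eqref{state} has a unique weak solution. It satisfies $\si\ge0$, $\beta\si\in H^1(0,T;(H^1)')$ and
\begin{multline*}
\|\vp\|_{H^1(0,T;(H^1)')\cap L^\infty(0,T;H^1)\cap L^2(0,T;H^2_{\bn})}+\|\mu\|_{L^2(0,T;H^1)}\\
+\|\si\|_{L^2(0,T;H^1)\cap L^\infty(Q)}+\|\bu\|_{L^\infty(0,T;H^1)}\le C_*,
\end{multline*}
with $C_*$ independent of $\beta$ and $\bw$. The functional $\J$ attains its minimum on $\Uad$, and also on $\{\bw\in\Uad:w_3=0\}$.
\end{thm}

\begin{remark}
In \cite{GLS2} the upper bound for $\si$ is stated as $M$. Since $h(\vp)w_3$ is a source, this constant must in general be enlarged. Let $-\Delta Z+BZ=1$ with $\pdnu Z+\kappa Z=0$. Then $Z\ge0$ is bounded, and $M+\ow\|h\|_{L^\infty}Z$ is a supersolution of \eqref{s:si} for all $\beta$ and $\bw$. The construction in \cite[Sec.~3]{GLS1} truncates $\si$ and removes the truncation by comparison, so it applies with this larger level. The value of the bound plays no role below.
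\end{remark}

By weak continuity in time, every final state $\vp(T)$ belongs to
\[
\B=\{\Phi\in H^1(\Omega):\|\Phi\|_{H^1}\le C_*\}.
\]
The drug acts through the factor $h(\vp)$, so lower bounds need a non-degeneracy condition. It is assumed only where stated.
\begin{enumerate}[resume*]
\item\label{A6} There is $h_0>0$ such that, for all $\beta\in[0,1]$ and $\bw\in\Uad$, the final state lies in $\B_+=\{\Phi\in\B:\int_\Omega h(\Phi)\ge h_0\}$.
\end{enumerate}

\begin{remark}
As $\B$ is compact in $L^2(\Omega)$, condition \eqref{A6} holds whenever $h>0$ on $\R$. It is also compatible with the usual normalisation $h(-1)=0$. Indeed, suppose that $h>0$ on $(-1,\infty)$, $f,g\ge0$ and
\[
m_0:=\frac1{|\Omega|}\int_\Omega\vp_0-T(\lambda_a+\|\ow_2\|_{L^\infty})\|k\|_{L^\infty}>-1.
\]
Integrating the equation for $\vp$ shows that $\vp(T)$ has mean at least $m_0$. On the compact set of $\Phi\in\B$ with this property, $\int_\Omega h(\Phi)$ is continuous and positive.
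\end{remark}

\subsection{The nutrient equation}
For measurable $b$ with $0\le b\le\lambda_c\|h\|_{L^\infty}$, let $L[b]=-\Delta+B+b$ with the boundary condition $\pdnu\zeta+\kappa\zeta=0$. Since $B+\kappa>0$, there is $\nu>0$ such that $L[b]\ge2\nu$. Uniformly in $b$ we have $\|L[b]^{1/2}\zeta\|\asymp\|\zeta\|_{H^1}$ and $\|\zeta\|_{H^2}\le C\|L[b]\zeta\|$, see \cite[Ch.~2]{Gri}. The spectral theorem and Agmon's inequality yield
\begin{equation}\label{heat}
\|e^{-sL[b]}\zeta\|_{H^1}+\|e^{-sL[b]}\zeta\|_{L^\infty}\le C\Pi(s)\|\zeta\|,\qquad\Pi(s):=s^{-3/4}e^{-\nu s}.
\end{equation}

\begin{lem}\label{lem:nut}
Let $F\in L^2(Q)$, let $b$ be measurable on $Q$ with the above bounds, and let $\psi$ be the weak solution of $\beta\psi_t+L[b(t)]\psi=F$ with $\beta\psi(0)=0$. Then, on $[0,T]$,
\[
I_a\big(\|\psi\|_{H^1}+\|\psi\|_{L^\infty}\big)\le CI_a\|F\|\qquad\text{for }a\in\{\tfrac34,1\}.
\]
\end{lem}
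\begin{proof}
For $\beta=0$ this follows from elliptic regularity. For $\beta>0$, testing with $\psi$ gives $\|\psi(t)\|\le\int_0^{t/\beta}e^{-2\nu s}\|F(t-\beta s)\|\,ds$. We insert this into
\[
\psi(t)=\int_0^{t/\beta}e^{-sL[0]}(F-b\psi)(t-\beta s)\,ds.
\]
By \eqref{heat} and $\int_0^s\Pi(r)e^{-2\nu(s-r)}\,dr\le C\Pi(s)$, we obtain
\[
\|\psi(t)\|_{H^1}+\|\psi(t)\|_{L^\infty}\le C\int_0^{t/\beta}\Pi(s)\|F(t-\beta s)\|\,ds.
\]
Now apply $I_a$ and use Fubini's theorem and \eqref{conv} with $p=\Pi$.
\end{proof}

For $\Phi\in\B$ we set
\[
L_\Phi=L[\lambda_ch(\Phi)],\qquad z_\Phi(s)=e^{-sL_\Phi}h(\Phi).
\]
This is the response of the nutrient to a unit dose, in the fast time $s$, when the tumour is frozen at $\Phi$. The functions $h(\Phi)\ge0$ are bounded in $H^1\cap L^\infty$. Hence the maximum principle, the spectral theorem and \eqref{heat} give
\begin{equation}\label{z}
z_\Phi\ge0,\qquad\|z_\Phi(s)\|_{L^\infty}+\|z_\Phi(s)\|_{H^1}+s^{1/2}\|\Delta z_\Phi(s)\|\le Ce^{-\nu s}.
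\end{equation}

\section{The boundary layer}\label{sec:layer}
\subsection{The trace of the biharmonic semigroup}
The shape of the layer is given by the biharmonic heat kernel of the half line,
\[
K(y)=\frac2\pi\int_0^\infty e^{-r^4}\cos(ry)\,dr,\qquad K_t(y)=t^{-1/4}K(t^{-1/4}y).
\]
Since $K$ is a Schwartz function, and by Plancherel's theorem for the cosine transform,
\begin{gather}
|K_t(y)|\le Ct^{-1/4}(1+t^{-1/4}y)^{-2}\le C/y,\label{Kbd}\\
\int_0^\infty K_tK_{t'}\,dy=K(0)(t+t')^{-1/4}.\label{Planch}
\end{gather}
For $\eta\in L^2(\Omega)$ we define a function on $\Gamma$ by
\[
\K_t\eta=\int_0^{d_0}K_t(y)\hat\eta(\cdot,y)\,dy.
\]

\begin{lem}\label{lem:trace}
For all $\eta\in L^2(\Omega)$, $z\in H^1(\Omega)$ and $0<t\le T$,
\[
|(e^{-tA^2}\eta-\K_t\eta,z)_\Gamma|\le C\|\eta\|\,\|z\|_{H^1}.
\]
\end{lem}
\begin{proof}
Choose $\tilde\varrho\in W^{2,\infty}(\Omega)$ equal to $\varrho$ in $\Omega_{d_0}$ and not less than $d_0$ elsewhere. For complex $a\ne0$ with $|\arg a|\le7\pi/16$, consider the bilinear form $\mathfrak b(Y,\zeta)=\int_\Omega\nabla Y\cdot\nabla\zeta+a^2Y\zeta$ on complex-valued $H^1$ functions. It satisfies
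\[
|\mathfrak b(\zeta,\bar\zeta)|\ge c\big(\|\nabla\zeta\|^2+|a|^2\|\zeta\|^2\big).
\]
Let $Y_a$ solve $\mathfrak b(Y_a,\zeta)=\int_\Gamma z\zeta$ for all $\zeta$, and put $Y_a^0=a^{-1}e^{-a\tilde\varrho}z$. Integrating by parts and using $\pdnu\tilde\varrho=-1$, we find
\[
\mathfrak b(Y_a^0-Y_a,\zeta)=\int_\Omega e^{-a\tilde\varrho}\Big[a^{-1}\nabla z\cdot\nabla\zeta+\big(\dv(z\nabla\tilde\varrho)+a(1-|\nabla\tilde\varrho|^2)z\big)\zeta\Big].
\]
The factor $1-|\nabla\tilde\varrho|^2$ vanishes in $\Omega_{d_0}$, and outside this set $|ae^{-a\tilde\varrho}|\le C$. The modulus of the right-hand side is therefore at most $C|a|^{-1}\|z\|_{H^1}(\|\nabla\zeta\|+|a|\|\zeta\|)$. Taking $\zeta=\overline{Y_a^0-Y_a}$ gives $\|Y_a^0-Y_a\|\le C|a|^{-2}\|z\|_{H^1}$. By the symmetry of $\mathfrak b$,
\begin{equation}\label{res}
\int_\Gamma z\,(A+a^2)^{-1}\eta=\int_\Omega Y_a\eta=\int_\Omega a^{-1}e^{-a\tilde\varrho}z\eta+O\big(|a|^{-2}\|\eta\|\|z\|_{H^1}\big).
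\end{equation}

Let $\mathfrak c=\{1+re^{\pm7\pi i/8}:r\ge0\}$, oriented upwards. On $\mathfrak c$ we have $|\lambda|\ge c$ and $|\arg\lambda|\le7\pi/8$, and $e^{-\lambda^2}$ has Gaussian decay. Cauchy's formula gives
\begin{equation}\label{cauchy}
e^{-x^2}=\frac1{2\pi i}\int_{\mathfrak c}\frac{e^{-\lambda^2}}{\lambda+x}\,d\lambda\qquad(x\ge0).
\end{equation}
With $\eps=t^{1/4}$ and $a=\sqrt\lambda/\eps$ it follows that
\[
e^{-tA^2}=\frac1{2\pi i}\int_{\mathfrak c}e^{-\lambda^2}\eps^{-2}(A+a^2)^{-1}\,d\lambda,
\]
with convergence as operators from $L^2$ to $H^1$. We insert \eqref{res}. The error is uniform in $t$ because $\eps^{-2}|a|^{-2}=|\lambda|^{-1}$. For the main term we use
\[
\lambda^{-1/2}e^{-\sqrt\lambda\,y}=\frac2\pi\int_0^\infty\frac{\cos(ry)}{\lambda+r^2}\,dr
\]
and \eqref{cauchy} with $x=r^2$. This gives
\[
(e^{-tA^2}\eta,z)_\Gamma=\int_\Omega K_t(\tilde\varrho)z\eta+O(\|\eta\|\|z\|_{H^1}).
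\]
By \eqref{Kbd}, the integral over $\Omega\setminus\Omega_{d_0}$ is $O(\|\eta\|\|z\|)$. The integral over $\Omega_{d_0}$ differs from $(\K_t\eta,z)_\Gamma$ by at most
\[
C\int_\Gamma\int_0^{d_0}|\hat\eta|\,\frac{|j\hat z(x',y)-\hat z(x',0)|}{y}\,dy\,dx'\le C\|\eta\|\|z\|_{H^1},
\]
where we used $|j-1|\le Cy$ and Hardy's inequality in $y$.
\end{proof}

\subsection{The effect of a unit dose}
For $\Phi\in\B$, $\eta\in L^2(\Omega)$ and $0<\tau\le T$ we define
\begin{equation}\label{G}
G_\beta[\Phi,\eta](\tau)=-\chi\kappa\int_0^{\tau/\beta}\big(\K_{\tau-\beta s}\eta,z_\Phi(s)\big)_\Gamma\,ds.
\end{equation}
In particular $G_0[\Phi,\eta](\tau)=-\chi\kappa(\K_\tau\eta,L_\Phi^{-1}h(\Phi))_\Gamma$. We will see that, up to a bounded error, \eqref{G} is the change in $(\vp(T),\eta)$ caused by a unit dose at time $T-\tau$. The map $t\mapsto\K_t\eta\in L^2(\Gamma)$ is continuous and $O(t^{-1/8}\|\eta\|)$ by \eqref{Planch}. Thus $G_\beta[\Phi,\eta]$ is continuous on $(0,T]$; for $\beta>0$ substitute $t=\tau-\beta s$ and use dominated convergence.

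\begin{lem}\label{lem:G}
Let $\Phi\in\B$, $\eta\in L^2(\Omega)$ and $0<\tau\le T$.
\begin{enumerate}[label=\rm(\roman*)]
\item We have $|G_\beta[\Phi,\eta](\tau)|\le C\chi\kappa\,\eta^{**}((\tau+\beta)^{1/4})$. If $\eta\in H^1(\Omega)$, then also $|G_\beta[\Phi,\eta](\tau)|\le C\|\eta\|_{H^1}$.
\item If $\eta$ is a boundary profile, then $G_\beta[\Phi,\eta](\tau)\ge0$. If in addition $\chi\kappa>0$, $\Phi\in\B_+$ and $\tau\ge\beta T$, then $G_\beta[\Phi,\eta](\tau)\ge c\,\eta^{**}(\tau^{1/4})$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $\eps=t^{1/4}$. For $i=0,1,\dots$, the strip $\{i\eps\le\varrho<(i+1)\eps\}\cap\Omega_{d_0}$ has measure at most $C\eps$, and $|K_t(\varrho)|\le C\eps^{-1}(1+i)^{-2}$ on it. Summing over $i$ gives, for $t\le\tau$,
\[
\|\K_t\eta\|_{L^1(\Gamma)}\le C\eta^{**}(t^{1/4})\le C\Big(\frac{\tau+\beta}t\Big)^{1/4}\eta^{**}((\tau+\beta)^{1/4}).
\]
In view of \eqref{z}, the first bound now follows from
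\[
\int_0^{\tau/\beta}(\tau-\beta s)^{-1/4}e^{-\nu s}\,ds\le C(\tau+\beta)^{-1/4}.
\]
For $\tau\ge\beta$ this is \eqref{conv}, and for $\tau<\beta$ the integral is at most $\frac43\tau^{3/4}/\beta$. The second bound follows from \eqref{z} and $\|\K_t\eta\|_{L^2(\Gamma)}\le C\sup_{y<d_0}\|\hat\eta(\cdot,y)\|_{L^2(\Gamma)}\le C\|\eta\|_{H^1}$.

(ii) The kernel $K$ changes sign, but its primitive does not (see \cite{GG} for related positivity properties). Indeed, for $y>0$,
\[
P(y):=\int_0^yK=\frac2\pi\int_0^\infty\frac{e^{-r^4}}r\sin(ry)\,dr>0,
\]
because $e^{-r^4}/r$ is strictly decreasing, so that the integrals over successive half periods alternate and decrease in modulus. As $P'(0)=K(0)>0$ and $P(\infty)=1$, we have $P(y)\ge c\min(1,y)$.

Let $\eta=-\omega(\varrho)$, $\eps=t^{1/4}\le T^{1/4}$ and $\eps'=\min(\eps,d_0)$. The set $\{y<d_0:\omega(y)>\lambda\}$ is an interval with end points $0$ and $\ell(\lambda)$, and hence
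\[
-\K_t\eta=\int_0^\infty P\Big(\frac{\ell(\lambda)}\eps\Big)d\lambda\ge\frac c\eps\int_0^\infty\min(\eps,\ell(\lambda))\,d\lambda=\frac c\eps\int_0^{\eps'}\omega\ge c\,\eta^{**}(\eps).
\]
The last step holds because $|\Omega_{\eps'}|\asymp\eps$ and $\Omega_{\eps'}$ maximises $\int_D|\eta|$ among sets of its measure. Since $z_\Phi\ge0$, it follows that
\[
G_\beta[\Phi,\eta](\tau)\ge c\chi\kappa\,\eta^{**}(\tau^{1/4})\int_0^{\tau/\beta}\int_\Gamma z_\Phi.
\]
It remains to prove that
\begin{equation}\label{flux}
\int_0^T\int_\Gamma z_\Phi\ge c\qquad\text{if }\kappa>0\text{ and }\Phi\in\B_+.
\end{equation}
Let $L_R$ be $-\Delta$ with the condition $\pdnu\zeta+\kappa\zeta=0$. By comparison, $z_\Phi(s)\ge c\,e^{-sL_R}h(\Phi)$ for $s\le T$. Integrating the heat equation over $\Omega\times(0,T)$ gives
\[
\kappa\int_0^T\int_\Gamma e^{-sL_R}h(\Phi)=\big(h(\Phi),1-e^{-TL_R}1\big).
\]
The function $1-e^{-sL_R}1$ is non-negative and solves the heat equation in $\Omega$. It does not vanish identically at $s=T$, because $L_R$ is positive definite. By the strong maximum principle it is positive in $\Omega$ at $s=T$. Fix a compact $\Omega'\subset\Omega$ with $\|h\|_{L^\infty}|\Omega\setminus\Omega'|\le h_0/2$. Then $\int_{\Omega'}h(\Phi)\ge h_0/2$, and \eqref{flux} follows.
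\end{proof}

\section{Expansion of the state and of the cost}\label{sec:exp}
\begin{thm}\label{thm:exp}
Assume \eqref{A1}--\eqref{A5}. Let $\bw,\tilde\bw\in\Uad$ agree in their first two components, and let $\vp,\tilde\vp$ be the corresponding phase fields. Put $v=w_3-\tilde w_3$ and $\Phi=\tilde\vp(T)$. Then, for all $\eta\in L^2(\Omega)$,
\begin{equation}\label{exp:state}
\Big|(\vp(T)-\tilde\vp(T),\eta)-\int_0^TG_\beta[\Phi,\eta](T-t)v(t)\,dt\Big|\le C\|\eta\|\|v\|_1.
\end{equation}
Moreover, there is a constant $C_0$ such that, with $N_\Omega:=C_0(1+\|\vp_\Omega\|)$,
\begin{equation}\label{exp:cost}
\Big|\J(\bw)-\J(\tilde\bw)-\int_0^T\big(\gamma_5-\alpha_\Omega G_\beta[\Phi,\vp_\Omega](T-t)\big)v(t)\,dt\Big|\le N_\Omega\|v\|_1.
\end{equation}
\end{thm}

No smallness of $v$ is required, and the constants are independent of $\beta$. The proof occupies the next three subsections.

\subsection{Estimates in terms of the total dose}
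A tilde marks quantities belonging to $\tilde\bw$. We set
\begin{gather*}
\xi=\vp-\tilde\vp,\qquad\psi=\si-\tilde\si,\qquad X=\|\xi\|,\qquad Y=\|\psi\|_{H^1}+\|\psi\|_{L^\infty},\\
R=U-\tilde U,\qquad N=\Psi'(\vp)-\Psi'(\tilde\vp)+\W_{,\vp}-\tilde\W_{,\vp}.
\end{gather*}
Testing the difference of the elasticity equations with $\bu-\tilde\bu$ gives $\|\W_{,\E}-\tilde\W_{,\E}\|\le CX$. Also $|\Psi'(\vp)-\Psi'(\tilde\vp)|\le C(1+\vp^2+\tilde\vp^2)|\xi|$. Using Theorem \ref{thm:state}, the embedding $L^{6/5}\subset(H^1)'$ and Agmon's inequality, we obtain
\begin{equation}\label{RN}
\|R\|\le C(X+Y),\qquad\|N\|_{(H^1)'}\le CX,\qquad\|N\|\le C(1+\|\vp\|_{H^2}+\|\tilde\vp\|_{H^2})X.
\end{equation}
Testing the weak formulation with the eigenfunctions of $A$ yields
\begin{equation}\label{duh}
\xi(t)=\int_0^te^{-(t-s)A^2}R(s)+Ae^{-(t-s)A^2}\big(\chi\psi(s)-N(s)\big)\,ds.
\end{equation}
The nutrient difference satisfies $\beta\psi(0)=0$ and
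\begin{equation}\label{psi}
\beta\psi_t+L[\lambda_ch(\tilde\vp)]\psi=h(\tilde\vp)v+F_0,\qquad F_0=(h(\vp)-h(\tilde\vp))(w_3-\lambda_c\si),
\end{equation}
where $\|F_0\|\le CX$. Lemma \ref{lem:nut} gives $I_aY\le CI_a(|v|+X)$ for $a\in\{\frac34,1\}$. Hence \eqref{semi}, \eqref{RN} and \eqref{duh} imply
\[
X\le CI_{1/4}X+CI_{3/4}Y\le CI_{1/4}X+CI_{3/4}|v|.
\]
By the singular Gronwall lemma \cite[Lem.~7.1.1]{Hen},
\[
X\le C\big(I_{3/4}|v|+I_{1/4}I_{3/4}|v|\big)\le CI_{3/4}|v|.
\]
Since $t^{-1/4}\in L^2(0,T)$ and $I_{1/4}I_{3/4}|v|(T)=C\|v\|_1$, we conclude that
\begin{equation}\label{dose}
\|X\|_{L^2(0,T)}+I_{1/4}X(T)+\|Y\|_1\le C\|v\|_1.
\end{equation}
It follows from \eqref{RN} and the $L^2(0,T;H^2)$ bound on $\vp,\tilde\vp$ that $R$, $N$ and $\psi$ are $O(\|v\|_1)$ in $L^1(0,T;L^2)$. The last estimate in \eqref{semi}, applied to \eqref{duh}, then gives
\begin{equation}\label{Linf}
\|\xi\|_{L^1(0,T;L^\infty)}\le C\|v\|_1.
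\end{equation}
Finally, \eqref{dose} controls the terms with $R$ and $N$ in \eqref{duh} at $t=T$, so that
\begin{equation}\label{red}
\Big\|\xi(T)-\chi\int_0^TAe^{-(T-t)A^2}\psi(t)\,dt\Big\|\le C\|v\|_1.
\end{equation}

\subsection{Freezing the tumour at the final time}
We compare $\psi$ with
\[
\psi^\flat(t)=\int_0^{t/\beta}z_\Phi(s)v(t-\beta s)\,ds,
\]
which solves $\beta\psi^\flat_t+L_\Phi\psi^\flat=h(\Phi)v$ with $\beta\psi^\flat(0)=0$. By \eqref{z} and Young's inequality for convolutions,
\begin{equation}\label{flat}
\|\Delta\psi^\flat\|_{L^1(0,T;L^2)}\le C\|v\|_1,\qquad\|\psi^\flat\|_{L^p(0,T;H^1)}\le C\|v\|_{L^p(0,T)}\quad(p\ge1).
\end{equation}
By \eqref{psi}, the difference $\theta=\psi-\psi^\flat$ solves
\[
\beta\theta_t+L_\Phi\theta=F_1:=(h(\tilde\vp)-h(\Phi))(v-\lambda_c\psi)+F_0,\qquad\beta\theta(0)=0.
\]
Theorem \ref{thm:state} gives
\[
\|\tilde\vp(t)-\Phi\|^2\le\|\tilde\vp(t)-\Phi\|_{(H^1)'}\|\tilde\vp(t)-\Phi\|_{H^1}\le C(T-t)^{1/2}.
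\]
Thus $\|F_1\|\le C(T-t)^{1/4}(|v|+Y)+CX$. The factor $(T-t)^{1/4}$ cancels the singularity of $I_{3/4}$ at $T$. By \eqref{semi}, Lemma \ref{lem:nut} and \eqref{dose},
\[
\Big\|\int_0^TAe^{-(T-t)A^2}\theta(t)\,dt\Big\|\le C\big(I_{3/4}\|F_1\|\big)(T)\le C\big(\|v\|_1+\|Y\|_1+I_{3/4}X(T)\big)\le C\|v\|_1.
\]
We may therefore replace $\psi$ by $\psi^\flat$ in \eqref{red}.

\subsection{The boundary term and the cost}
For $t<T$ the function $\zeta=e^{-(T-t)A^2}\eta$ satisfies the Neumann condition and $\|\zeta\|\le\|\eta\|$, while $\psi^\flat(t)\in H^2$ satisfies the Robin condition. Green's formula gives
\[
(\psi^\flat,A\zeta)=-(\Delta\psi^\flat,\zeta)-\kappa(\psi^\flat,\zeta)_\Gamma.
\]
By \eqref{flat} and Lemma \ref{lem:trace} we arrive at
\begin{equation}\label{mid}
(\xi(T),\eta)=-\chi\kappa\int_0^T\big(\K_{T-t}\eta,\psi^\flat(t)\big)_\Gamma\,dt+O(\|\eta\|\|v\|_1).
\end{equation}
Inserting the definition of $\psi^\flat$ and taking $t-\beta s$ as the new time variable proves \eqref{exp:state}.

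The difference of the terminal tracking terms in \eqref{cost} is
\[
\alpha_\Omega\big(\xi(T),\tfrac12(\vp(T)+\tilde\vp(T))\big)-\alpha_\Omega(\xi(T),\vp_\Omega).
\]
The first term is $O(\|v\|_1)$ by \eqref{exp:state} and the $H^1$ bound in Lemma \ref{lem:G}(i). We apply \eqref{exp:state} to the second. The distributed tracking terms differ by $O(\|X\|_{L^2(0,T)})$. The stress terms differ by at most
\[
C\int_0^T\|\xi\|_{L^\infty}\|\W_{,\E}\|^2+X\big(\|\W_{,\E}\|+\|\tilde\W_{,\E}\|\big)\,dt\le C\|v\|_1,
\]
by \eqref{dose} and \eqref{Linf}. The $\gamma_3$ terms differ by at most $\gamma_3\ow\|v\|_1$. As the controls are non-negative, the $\gamma_5$ terms differ by exactly $\gamma_5\int_0^Tv$. This proves \eqref{exp:cost}.\qed

\subsection{The sharp exponent for continuous dependence}
The continuous dependence estimate of \cite[Thm.~1]{GLS2} is uniform in $\beta$ and measures the drug in $L^2(0,T)$. For the final state in $L^2(\Omega)$, the time exponent can be lowered to $8/7$ and, in general, no further.

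\begin{cor}\label{cor:87}
In the setting of Theorem \ref{thm:exp},
\[
\|\vp(T)-\tilde\vp(T)\|\le C\|v\|_1+C\chi\kappa\|v\|_{L^{8/7}(0,T)}.
\]
If $\chi\kappa>0$ and \eqref{A6} holds, there is $\delta_0>0$ such that $\tilde w_3=0$ and $w_3=\ow\,1_{(T-\delta,T)}$ give
\[
\|\vp(T)-\tilde\vp(T)\|\ge c\,\delta^{7/8}\qquad\text{whenever }0<\delta\le\delta_0\text{ and }2\beta T\le\delta.
\]
In this case a Lipschitz estimate in $L^p(0,T)$ with $p<8/7$ fails for $\beta=0$, and cannot hold uniformly in $\beta>0$.
\end{cor}
\begin{proof}
The integral in \eqref{mid} equals $\int_\Gamma\int_0^{d_0}\hat\eta\,H$, where $H(x',y)=\int_0^TK_{T-t}(y)\psi^\flat(x',t)\,dt$. We use \eqref{Planch}, the inequality $2T-t-t'\ge|t-t'|$, the Hardy--Littlewood--Sobolev inequality \cite[Thm.~4.3]{LL} and \eqref{flat} to obtain
\[
\|H\|_{L^2(\Gamma\times(0,\infty))}^2\le K(0)\int_0^T\!\!\int_0^T\frac{\|\psi^\flat(t)\|_{L^2(\Gamma)}\|\psi^\flat(t')\|_{L^2(\Gamma)}}{|t-t'|^{1/4}}\,dt\,dt'\le C\|v\|_{L^{8/7}(0,T)}^2.
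\]
This proves the upper bound.

For the lower bound take $\eta=-1_{\Omega_\ell}$ with $\ell=\delta^{1/4}\le d_0$. Then $\|\eta\|\asymp\delta^{1/8}$, and $\eta^{**}(\tau^{1/4})\ge c$ for $\tau\le\delta$. By Lemma \ref{lem:G}(ii), $G_\beta[\Phi,\eta]$ is non-negative, and it is at least $c$ on $[\delta/2,\delta]$. Hence \eqref{exp:state} gives $\|\xi(T)\|\ge c\delta^{7/8}-C\delta$. The last assertion follows from $\|v\|_{L^p}=\ow\delta^{1/p}$.
\end{proof}

\section{Sparsity of the antiangiogenic control}\label{sec:spar}
\subsection{The threshold and a switching rule}
Let $\F(\bw)=\J(\bw)-\gamma_5\|w_3\|_1$, which does not depend on $\gamma_5$, and let $\F_0$ be its minimum over admissible controls with $w_3=0$. The \emph{sparsity threshold} is
\begin{equation}\label{thr}
\gamma^*(\beta,\vp_\Omega)=\sup_{\bw\in\Uad,\ w_3\ne0}\frac{(\F_0-\F(\bw))_+}{\|w_3\|_1}\in[0,\infty].
\end{equation}
If $\gamma_5>\gamma^*$, then $\J(\bw)>\F_0$ whenever $w_3\ne0$, so every minimiser has $w_3=0$. If $\gamma_5<\gamma^*$, then $\min\J<\F_0$, so no minimiser has $w_3=0$.

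A \emph{local minimiser} is an admissible control that minimises $\J$ among the admissible controls in some $L^\infty$-neighbourhood. Let $\mathcal R_\beta$ be the set of final states produced by admissible controls with $w_3=0$, and put
\[
\mathfrak g_\beta(\Phi)=\alpha_\Omega\sup_{0<\tau\le T}\big(G_\beta[\Phi,\vp_\Omega](\tau)\big)_+,
\]
with $\mathfrak g_\beta=0$ if $\alpha_\Omega=0$.

\begin{lem}\label{lem:switch}
Let $\bw^*$ be a local minimiser with final state $\Phi$. For a.e.\ $t\in(0,T)$,
\begin{equation}\label{rule}
w_3^*(t)=\begin{cases}0&\text{if }\alpha_\Omega G_\beta[\Phi,\vp_\Omega](T-t)<\gamma_5-N_\Omega,\\
\ow&\text{if }\alpha_\Omega G_\beta[\Phi,\vp_\Omega](T-t)>\gamma_5+N_\Omega.\end{cases}
\end{equation}
Furthermore,
\begin{equation}\label{sand}
\inf_{\mathcal R_\beta}\mathfrak g_\beta-N_\Omega\le\gamma^*(\beta,\vp_\Omega)\le\sup_{\mathcal R_\beta}\mathfrak g_\beta+N_\Omega.
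\end{equation}
\end{lem}
\begin{proof}
Let $D_0$ and $D_1$ be the sets of times in the first and second line of \eqref{rule}. Apply \eqref{exp:cost} with $\tilde\bw=\bw^*$ and
\[
v=-\eps w_3^*1_{D_0}+\eps(\ow-w_3^*)1_{D_1},\qquad0<\eps<1.
\]
The perturbed control is admissible, and its cost is strictly smaller unless $v=0$ a.e. Taking $\eps$ small proves \eqref{rule}.

For $\bw\in\Uad$, \eqref{exp:cost} with $\tilde\bw=(w_1,w_2,0)$ gives
\[
\F_0-\F(\bw)\le\F(\tilde\bw)-\F(\bw)\le\big(\mathfrak g_\beta(\tilde\vp(T))+N_\Omega\big)\|w_3\|_1.
\]
This is the upper bound in \eqref{sand}. If $0\le\gamma_5<\inf_{\mathcal R_\beta}\mathfrak g_\beta-N_\Omega$, a local minimiser with $w_3^*=0$ would have $|D_1|>0$ by the continuity of $G_\beta$, contradicting \eqref{rule}. Hence $\gamma_5\le\gamma^*$.
\end{proof}

\subsection{The size of the threshold}
\begin{thm}\label{thm:main}
Assume \eqref{A1}--\eqref{A5}, and let $N_\Omega=C_0(1+\|\vp_\Omega\|)$. The following holds for all $\beta\in[0,1]$.
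\begin{enumerate}[label=\rm(\roman*)]
\item For every $\vp_\Omega\in L^2(\Omega)$,
\[
\gamma^*(\beta,\vp_\Omega)\le N_\Omega+C\alpha_\Omega\chi\kappa\,\vp_\Omega^{**}(\beta^{1/4}),
\]
where the last term is zero if $\alpha_\Omega\chi\kappa=0$. If $\gamma_5$ exceeds the right-hand side, every local minimiser has $w_3^*=0$.
\item If $\alpha_\Omega\chi\kappa>0$, \eqref{A6} holds and $\vp_\Omega$ is a boundary profile, then
\[
\gamma^*(\beta,\vp_\Omega)\ge c\,\vp_\Omega^{**}(\beta^{1/4})-N_\Omega.
\]
If $\gamma_5$ is less than the right-hand side, no local minimiser has $w_3^*=0$.
\end{enumerate}
\end{thm}

\begin{remark}
Part (ii) applies to the rearrangement \eqref{sharp} of any $\eta\in L^2(\Omega)$. Among bounds that depend only on the distribution of $|\vp_\Omega|$, part (i) is therefore optimal up to constants. In particular, under the assumptions of (ii), this distribution guarantees a finite threshold at $\beta=0$ if and only if the target is bounded. For example, $\vp_\Omega=-\log(1+1/\varrho)$ lies in every $L^q$ with $q<\infty$, and its threshold is of order $\log(1/\beta)$ as $\beta\to0$ and infinite at $\beta=0$.
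\end{remark}

\begin{proof}
By Lemma \ref{lem:G}(i), $\mathfrak g_\beta(\Phi)\le C\alpha_\Omega\chi\kappa\,\vp_\Omega^{**}(\beta^{1/4})$ for all $\Phi\in\B$. Part (i) follows from Lemma \ref{lem:switch}. For (ii) we apply Lemma \ref{lem:G}(ii), with $\tau=\beta T$ if $\beta>0$ and with $\tau\to0$ if $\beta=0$. This gives $\mathfrak g_\beta(\Phi)\ge c\,\vp_\Omega^{**}(\beta^{1/4})$ for all $\Phi\in\B_+$, and we conclude again by Lemma \ref{lem:switch}.
\end{proof}

\begin{cor}\label{cor:Lq}
Assume \eqref{A1}--\eqref{A6} and $\alpha_\Omega\chi\kappa>0$. For $2\le q\le\infty$ and $0<\beta\le1$,
\[
1+\sup_{\|\vp_\Omega\|_{L^q}\le1}\gamma^*(\beta,\vp_\Omega)\asymp\beta^{-1/(4q)}.
\]
For $q<\infty$ the supremum is unchanged if only targets in $C_c^\infty(\Omega)$ are allowed.
\end{cor}
\begin{proof}
The upper bound follows from $\eta^{**}(r)\le r^{-1/q}\|\eta\|_{L^q}$. For the lower bound take $\vp_\Omega=-|\Omega_\ell|^{-1/q}1_{\Omega_\ell}$ with $\ell=d_0\beta^{1/4}$. Both $\F_0$ and $\F(\bw)$ are continuous in $\vp_\Omega\in L^2$, so $\gamma^*$ is lower semicontinuous in the target by \eqref{thr}. The last assertion follows by density.
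\end{proof}

\subsection{The quasistatic model}
\begin{thm}\label{thm:qs}
Assume \eqref{A1}--\eqref{A6}, $\alpha_\Omega\chi\kappa>0$ and $\beta=0$. Let $2\le q<\infty$.
\begin{enumerate}[label=\rm(\roman*)]
\item There is a dense $G_\delta$ set of targets in $L^q(\Omega)$ with the following property. For every $\gamma_5\ge0$, every local minimiser satisfies $w_3^*=\ow$ a.e.\ on open intervals arbitrarily close to $T$. In particular $\gamma^*(0,\vp_\Omega)=\infty$.
\item If $\vp_\Omega\in L^q(\Omega)$ and $\gamma_5$ is large, every local minimiser satisfies $w_3^*=0$ a.e.\ on $(0,T-C\gamma_5^{-4q})$.
\item If $\vp_\Omega=-\varrho^{-a}$ with $0<a<\frac12$ and $\gamma_5$ is large, every local minimiser satisfies
\[
w_3^*=0\ \text{ a.e.\ on }(0,T-C\gamma_5^{-4/a}),\qquad w_3^*=\ow\ \text{ a.e.\ on }(T-c\gamma_5^{-4/a},T).
\]
\end{enumerate}
In {\rm(ii)} and {\rm(iii)} the constants may depend on the target. As $\varrho^{-a}\in L^q$ for all $a<1/q$, the exponent $4q$ cannot be increased.
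\end{thm}
\begin{proof}
For $m\in\mathbb N$ let $O_m$ be the set of $\eta\in L^q$ such that
\[
\inf_{\Phi\in\B_+}G_0[\Phi,\eta](\tau)>m\qquad\text{for some }\tau<\min(T,1/m).
\]
It is open, since $|G_0[\Phi,\eta](\tau)|\le C\tau^{-1/(4q)}\|\eta\|_{L^q}$ uniformly in $\Phi$ by Lemma \ref{lem:G}(i). Let $\eta_0\in L^\infty$ and $\eps>0$. By Lemma \ref{lem:G}, $G_0[\Phi,\eta_0]$ is bounded, while $G_0[\Phi,-\eps\log(1+1/\varrho)](\tau)\to\infty$ as $\tau\to0$, uniformly in $\Phi\in\B_+$. By linearity $\eta_0-\eps\log(1+1/\varrho)\in O_m$, so $O_m$ is dense. By Baire's theorem $\bigcap_mO_m$ is a dense $G_\delta$. For targets in this set, (i) follows from \eqref{rule} and the continuity of $G_0$.

Part (ii) follows from the same $L^q$ bound and the first line of \eqref{rule}. In (iii) we have $\vp_\Omega^{**}(r)\asymp r^{-a}$ for $r\le T^{1/4}$. Lemma \ref{lem:G} then gives $G_0[\Phi,\vp_\Omega](\tau)\asymp\tau^{-a/4}$ for $\Phi\in\B_+$, and we apply both lines of \eqref{rule}.
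\end{proof}

\subsection{The exact constant for prescribed $w_1$ and $w_2$}
When the antiangiogenic drug is the only free control, the two sides of \eqref{sand} involve the same final state. For $\Phi\in\B$ and $\vartheta>0$ we define
\[
\Lambda(\Phi,\vartheta)=\Big(K(0)\int_0^\vartheta\!\!\int_0^\vartheta\frac{(z_\Phi(s),z_\Phi(s'))_\Gamma}{(2\vartheta-s-s')^{1/4}}\,ds\,ds'\Big)^{1/2},\qquad\Lambda(\Phi)=\sup_{\vartheta>0}\Lambda(\Phi,\vartheta).
\]

\begin{thm}\label{thm:const}
Assume \eqref{A1}--\eqref{A5} and $\underline w_i=\ow_i$ for $i=1,2$. Let $\Phi_\beta$ be the final state for $w_3=0$. For all $\beta\in[0,1]$ and $\vp_\Omega\in L^2(\Omega)$,
\begin{equation}\label{exact}
\mathfrak g_\beta(\Phi_\beta)-N_\Omega\le\gamma^*(\beta,\vp_\Omega)\le\mathfrak g_\beta(\Phi_\beta)+N_\Omega.
\end{equation}
Moreover,
\[
\lim_{\beta\to0}\ \beta^{1/8}\sup_{\|\vp_\Omega\|\le1}\gamma^*(\beta,\vp_\Omega)=\alpha_\Omega\chi\kappa\,\Lambda(\Phi_0).
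\]
The limit is finite, and it is positive if and only if $\alpha_\Omega\chi\kappa>0$ and $h(\Phi_0)\not\equiv0$.
\end{thm}
\begin{proof}
Since $\mathcal R_\beta=\{\Phi_\beta\}$, \eqref{exact} is \eqref{sand}. Let $\beta>0$ and $\Phi\in\B$, and put
\[
H_\tau(x',y)=\int_0^{\tau/\beta}K_{\tau-\beta s}(y)z_\Phi(x',s)\,ds.
\]
The functional $\eta\mapsto G_\beta[\Phi,\eta](\tau)$ on $L^2(\Omega)$ has norm $\chi\kappa\|j^{-1/2}H_\tau\|_{L^2(\Gamma\times(0,d_0))}$. By \eqref{z} and \eqref{Kbd} we have $|H_\tau|\le C/y$, and $|j^{-1/2}-1|\le Cy$. Hence, by \eqref{Planch}, this norm equals
\[
\chi\kappa\|H_\tau\|_{L^2(\Gamma\times(0,\infty))}+O(1)=\chi\kappa\,\beta^{-1/8}\Lambda(\Phi,\tau/\beta)+O(1).
\]
Again by \eqref{Planch}, $\Lambda(\Phi,\vartheta)$ is the $L^2(\Gamma\times(0,\infty))$-norm of $\int_0^\vartheta K_{\vartheta-s}z_\Phi(s)\,ds$. Minkowski's inequality, \eqref{z} and \eqref{conv} give
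\[
\Lambda(\Phi,\vartheta)\le C\int_0^\vartheta(\vartheta-s)^{-1/8}e^{-\nu s}\,ds\le C\min(\vartheta^{7/8},\vartheta^{-1/8}).
\]
Thus $\Lambda(\Phi)\le C$, and $\beta^{-1/8}\Lambda(\Phi,\vartheta)=O(1)$ for $\vartheta>T/\beta$. Taking the supremum over targets in \eqref{exact}, we obtain
\begin{equation}\label{almost}
\sup_{\|\vp_\Omega\|\le1}\gamma^*(\beta,\vp_\Omega)=\alpha_\Omega\chi\kappa\,\beta^{-1/8}\Lambda(\Phi_\beta)+O(1).
\end{equation}

Next we show that $\Lambda$ is Lipschitz on $\B$ for the $L^2$-norm. With $e=h(\Phi)-h(\Phi')$, Duhamel's formula reads
\[
z_\Phi(s)-z_{\Phi'}(s)=e^{-sL_\Phi}e-\lambda_c\int_0^se^{-(s-r)L_\Phi}\big(e\,z_{\Phi'}(r)\big)\,dr.
\]
By \eqref{heat} and \eqref{z}, the $H^1$-norm of this difference is at most $Cp(s)\|\Phi-\Phi'\|$, where $p(s)=(s^{-3/4}+s^{1/4})e^{-\nu s}$. The integral $\int_0^\vartheta(\vartheta-s)^{-1/8}p(s)\,ds$ is bounded uniformly in $\vartheta$: it is $O(\vartheta^{1/8})$ for $\vartheta\le1$, and \eqref{conv} applies for $\vartheta\ge1$. Minkowski's inequality now gives $|\Lambda(\Phi)-\Lambda(\Phi')|\le C\|\Phi-\Phi'\|$.

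Finally, $\Phi_\beta\to\Phi_0$ in $L^2(\Omega)$, as in the quasistatic limit of \cite[Thm.~2]{GLS1}. Indeed, by Theorem \ref{thm:state} and the Aubin--Lions lemma, along a subsequence the phase fields converge in $C([0,T];L^4)$, and hence the stresses converge in $L^2(Q)$. The functions $\mu$ and $\si$ converge weakly in $L^2(0,T;H^1)$, and $\beta\si_t\to0$ in the sense of distributions. As \eqref{state} is affine in $\mu$ and $\si$, the limit is the unique solution for $\beta=0$.

The asserted limit now follows from \eqref{almost}. If $\kappa>0$ and $h(\Phi_0)\not\equiv0$, then \eqref{flux} with $h_0=\int_\Omega h(\Phi_0)$ and $z_{\Phi_0}\ge0$ give $\Lambda(\Phi_0,T)>0$. If $h(\Phi_0)\equiv0$, then $\Lambda(\Phi_0)=0$.
\end{proof}

\end{document}
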